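# Performance Bounds for Remote Estimation of Low-Pass Signals under Unknown Energy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a low-pass Gaussian field from an energy harvesting sensor is studied when the fusion center does not know how much energy was harvested. The sensor stores $Q$ samples and forwards them with all the energy in its battery, so each block arrives with an unknown gain. We assume that the block energies are i.i.d. with a sufficiently smooth density, compactly supported away from zero. The field occupies $s$ of $N$ frequencies, with $s/N$ bounded below. With known gains, the minimum mean-square error is of order $1/\mathrm{SNR}$. We show that with unknown gains and $N\ge\sqrt{\mathrm{SNR}}$, it is at least $1/\sqrt{\mathrm{SNR}}$ for every fixed $Q$, and that a closed-form estimator attains this rate when $s/N\le1/2$. Both bounds hold up to logarithmic factors. The buffer size governs the usable bandwidth: for fixed $s/N$, the error vanishes as $N$ and the SNR grow if and only if $s/N\le1-1/(2Q)$. Transmission of $s$ equidistant samples, in contrast, has an error floor.

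## I. Introduction

An energy harvesting (EH) sensor that forwards analog samples must scale them to the energy it has collected. This energy is measured at the sensor, but the scaling has to be undone at the fusion center. Reporting every scale factor accurately is a considerable burden when each transmission contains only a few samples.

Özçelikkale, McKelvey and Viberg [1] bound the error of such a system under a block scheme that empties the data buffer and the battery in every slot. They assume that the fusion center knows all the amplification factors. For low-pass signals, they obtain identical bounds for block transmission and for transmission of equidistant samples.

We ask what happens if the amplification factors are not reported. Since a low-pass signal is redundant, the fusion center may hope to learn the factors from the received data. We determine when this is possible and bound its cost.

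### A. Prior Work

Distortion minimization for EH sensors has been studied with offline [2] and online [3] knowledge of the energy at the transmitter. For digital communication with an unlimited battery, the receiver needs no knowledge of the arrivals to attain the average-power capacity [4].

Our problem is an instance of blind gain calibration. Balzano and Nowak [5] observed that a subspace constraint on the signal gives linear equations for the inverse gains, and our estimator starts from this idea. Sharp identifiability conditions are known for generic subspaces [6]. Stability under noise has been proved for random subspaces and for several randomized measurements or snapshots [7], [8]. Ling and Strohmer [8] note that their results do not extend to fully deterministic sensing matrices. They also point out the difficulty that noise enters the matrix of the linear system.

For $Q=1$, unknown positive gains preserve the phases of the samples. Hayes, Lim and Oppenheim [9] showed that phase determines a polynomial up to scale, provided it has no zeros on the unit circle or in conjugate reciprocal pairs. Stable phase-only recovery is known for complex Gaussian measurement matrices [10].

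Here there is one snapshot and one deterministic subspace, and the number of unknown gains is proportional to the number of samples. To our knowledge, the decay rate of the optimal error in this setting has not been determined, even for $Q=1$.

### B. Contributions

Under the assumptions of Section II, we prove the following.

- For every fixed $Q$ and for $N\ge\sqrt{\mathrm{SNR}}$, the error is at least $\mathrm{SNR}^{-1/2}$ up to logarithmic factors. For $s/N\le1/2$ we give a matching upper bound. In this range, ignorance of the energy arrivals exactly halves the distortion exponent.
- The threshold for an error floor is $s/N=1-1/(2Q)$.
- The equidistant strategy of [1] has an error floor, so the two strategies are no longer interchangeable.

For $1/2<s/N\le1-1/(2Q)$, we prove the lower bound and convergence of the error to zero, but no matching rate.

Section II gives the model. Sections III and IV state the results, and Section V concludes. The proofs occupy Sections VI–XI.

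*Notation:* We regard $\mathbb C^N$ as a real space with inner product $\operatorname{Re}u^\dagger v$, and $^T$ denotes the corresponding adjoint. The Frobenius norm is $\|\cdot\|_F$. The norm of a polynomial or Laurent series is the $\ell_2$ norm of its coefficients. The cyclic difference of a vector is $(\nabla\phi)_k=\phi_{k+1}-\phi_k$.

## II. System Model

### A. Signal Model

We use the low-pass circularly wide-sense stationary model of [1], with unit variance per sample. With $\omega=e^{-2\pi\mathrm i/N}$,
$$x_t=s^{-1/2}f(\omega^t),\qquad f(z)=\sum_{l=0}^{s-1}\xi_lz^l,\qquad t=1,\dots,N,$$
where the $\xi_l$ are i.i.d. $\mathcal{CN}(0,1)$. The covariance is $K_x=(N/s)P$, where $P$ projects onto the frequencies $0,\dots,s-1$. Let $P^\perp=I-P$. We assume $\beta_0\le s/N\le1$ for a fixed $\beta_0>0$.

### B. Sensing and Communications to the Fusion Center

There are $n=N/Q$ slots of $Q$ consecutive samples. For $v\in\mathbb C^N$, let $v_{[k]}$ be its $k$th block. For $\phi\in\mathbb R^n$, let $\phi\cdot v$ be the vector with blocks $\phi_kv_{[k]}$. The received signal is
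$$y=a\cdot x+\sigma w,\qquad w\sim\mathcal{CN}(0,I_N),$$
where $a$, $x$ and $w$ are independent. We take $0<\sigma\le1/e$, and write $\mathrm{SNR}=\sigma^{-2}$ and $L=\log(1/\sigma)$.

### C. Energy Constraints at the Sensor

The energy $\bar E_k$ collected in slot $k$ is the sum of $Q$ i.i.d. arrivals. All of it is spent, so $a_k=(\bar E_k/Q)^{1/2}$.

We assume that $\bar E_k$ has a density with a Lipschitz derivative on $\mathbb R$ and with compact support in $(0,\infty)$. This holds if the arrivals have such a density. It also holds if $Q\ge3$ and the arrivals are uniform on $[E_l,E_u]$ with $E_l>0$. The inverse gains $h_k=1/a_k$ then have a density $q$ of the same kind, supported in some interval $[h_-,h_+]\subset(0,\infty)$.

The positive constants $c,C,c_0,\dots$ depend only on $Q$, $\beta_0$ and the energy distribution. The values of $c$ and $C$ may change from line to line.

### D. Estimation at the Fusion Center

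Suppose that the gains are reported exactly for a fixed set $\mathcal R$ of slots. The normalized minimum mean-square error (MMSE) is
$$D_{\mathcal R}=\frac1N\,\mathbb E\big\|x-\mathbb E[x\mid y,(a_k)_{k\in\mathcal R}]\big\|^2 .$$
Our main interest is $D=D_\emptyset$.

When all gains are reported, the MMSE formula of [1] gives $N^{-1}\mathbb E\operatorname{tr}(\frac sNI+\sigma^{-2}U_s^\dagger GU_s)^{-1}$. Here $U_s$ is an orthonormal basis of the band and $G$ is the diagonal matrix of squared gains. This quantity lies between $c\sigma^2$ and $C\sigma^2$. In particular,
$$D_{\mathcal R}\ge c\sigma^2\quad\text{for every }\mathcal R.\tag{1}$$

## III. Performance Bounds

**Theorem 3.1.** *Let $N\ge1/\sigma$.*

*I. For every set $\mathcal R$ of $r$ slots,*
$$D_{\mathcal R}\ge\frac{c}{L^9}\,\frac{\sigma^2}{\sigma+r/N}.$$
*In particular, $D\ge c\sigma/L^9$.*

*II. If $2s-1\le N$, then $D\le CL^6\sigma$. The estimator defined by (2) below satisfies this bound.*

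**Proof:** See Section VI.

Thus, for $s/N\le1/2$, the error is $\mathrm{SNR}^{-1/2+o(1)}$ for every fixed buffer size. By Part I, reporting the gains of a fraction $\sigma$ of the slots does not improve this exponent. What a larger buffer does improve is the range of bandwidths.

**Theorem 3.2.** *Let $\delta=s/N-1+1/(2Q)$.*

*I. If $\delta>0$, then $D\ge c\delta^3$.*

*II. For every $D_0>0$ there are $\sigma_0>0$ and $N_0$ such that $D\le D_0$ whenever $\delta\le0$, $\sigma\le\sigma_0$ and $N\ge N_0$.*

**Proof:** See Section VII.

*The estimator:* For $v\in\mathbb C^N$, define the leakage operator
$$\mathcal L_v:\mathbb R^n\to\mathbb C^N,\qquad\mathcal L_v\phi=P^\perp(\phi\cdot v).$$
Put $\hat T=\sigma^{-1}\mathcal L_y$ and $\hat\Pi=(I+\hat T\hat T^T)^{-1}P^\perp$. Let $\hat\ell_k$ be half the trace of the $k$th real $2Q\times2Q$ diagonal block of $\hat\Pi$. With $\alpha=\mathbb Eh_1^2/\mathbb Eh_1$, set
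$$\hat h=\alpha\,(I+\hat T^T\hat T)^{-1}(\mathbf 1+\hat\ell),\qquad\hat x=\operatorname{clip}(\hat h)\cdot y,\tag{2}$$
where each entry is clipped to $[h_-,h_+]$. This is a regularized solution of $\mathcal L_yh\approx0$. The term $\hat\ell$ compensates for the bias caused by the noise inside $\mathcal L_y$.

*The origin of the square root:* A relative gain error $\phi$ is hard to detect when it produces little leakage. The effective number of such directions is
$$\Phi=\operatorname{tr}(I+\sigma^{-2}\mathcal L_x^T\mathcal L_x)^{-1}.$$
The following result is the core of the paper.

**Theorem 3.3.**

*I. Let $1\le m\le c_0N$ be an integer. With probability at least $0.9$, there is an $m$-dimensional subspace of $\mathbb R^n$ on which*
$$\|\mathcal L_x\phi\|^2+\|\nabla\phi\|^2\le C\,(m/N)^2\log^9(N/m)\,\|\phi\|^2.\tag{3}$$

*II. If $2s-1\le N$ and $N\ge1/\sigma$, then $\mathbb E\Phi\le CL^5\sigma N$.*

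**Proof:** See Section VIII.

**Remark 3.1.** *Averaging over the signal hides this effect. A gain perturbation at a low frequency $m$ moves a fraction of about $m/s$ of the spectrum out of the band. Replacing $\mathcal L_x^T\mathcal L_x$ by its mean would therefore suggest an $m$th eigenvalue of order $m/N$, and an error of order $\sigma^2L$. The perturbations in (3) are adapted to the realization of $x$ and leak much less. We construct them from the zeros of $f$.*

## IV. Equidistant Sample Transmission

The second strategy of [1] takes $Q=N/s$ and spends the energy of each slot on a single sample. For a fixed delay $0\le t_d<Q$, the fusion center receives
$$y_k=\bar E_k^{1/2}\,x_{(k-1)Q+t_d+1}+\sigma w_k,\qquad k=1,\dots,s.$$
Let $D^u$ be the normalized MMSE when the energies are unknown.

**Theorem 4.1.** *For all $N$ and $\sigma$, $D^u\ge c$.*

**Proof:** See Section IX.

For $Q=N/s\ge2$ and $N\ge1/\sigma$, both parts of Theorem 3.1 apply. The errors then compare as follows.

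| Strategy | Energies known | Energies unknown |
|---|---|---|
| Block | $\Theta(\mathrm{SNR}^{-1})$ | $\mathrm{SNR}^{-1/2+o(1)}$ |
| Equidistant | $\Theta(\mathrm{SNR}^{-1})$ | $\Theta(1)$ |

## V. Conclusions

We have quantified the value of energy information at the fusion center, for smoothly distributed energies that are bounded away from zero. Without this information, the distortion exponent of block transmission is at most $1/2$, with equality for $s/N\le1/2$. The buffer size sets the threshold $1-1/(2Q)$ for an error floor.

The exact exponent for $1/2<s/N\le1-1/(2Q)$ remains open, and we have not optimized the logarithmic factors. Discrete arrivals, and arrivals whose block energy can be arbitrarily small, lie outside our assumptions. This includes the two numerical examples of [1].

## VI. Proof of Theorem 3.1

Two lemmas connect the MMSE with $\mathcal L_x$. They are proved in Sections X and XI.

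**Lemma 6.1.** *For every $K\ge1$, the estimator (2) satisfies*
$$N^{-1}\mathbb E\|\hat x-x\|^2\le C\big(K\,\mathbb E\Phi/N+e^{-K}+\sigma^2\big).$$

**Lemma 6.2.** *Fix $\mathcal R$. There are random variables $\lambda_k\ge0$ with $\mathbb E\lambda_k\le C$, and a vector $\tilde x=x+\tau w'$ with $0<\tau\le C\sigma$ and $w'\sim\mathcal{CN}(0,I)$ independent of $x$, for which the following holds. Suppose that, with probability at least $1/2$, there is a subspace of dimension at least $m$ whose elements vanish on $\mathcal R$ and satisfy*
$$\sigma^{-2}\|\mathcal L_x\phi\|^2+\sum_k\lambda_k\phi_k^2\le\Gamma\|\phi\cdot\tilde x\|^2.\tag{4}$$
*Then $D_{\mathcal R}\ge cm/(N\Gamma)$.*

Part II follows from Theorem 3.3-II and Lemma 6.1 with $K=L$.

For Part I, (1) allows us to assume that $\sigma+r/N$ is below a small constant. Put $m=4\lceil N\sigma+r\rceil$ and $\Lambda=\log(N/m)\le L$. Take the subspace of Theorem 3.3-I. We require $\phi$ to vanish on three sets, each of at most $m/4$ slots. The first set is $\mathcal R$.

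For the second set, note that $\sum_k(1+\lambda_k)\le CN$ with probability at least $0.9$. Represent the slots by consecutive arcs of lengths $1+\lambda_k$ on a circle. Mark $m/4$ equally spaced points and select the slots containing them. Each gap between selected slots has $\sum(1+\lambda_k)\le CN/m$. If $\phi$ vanishes on the selected slots, the Cauchy–Schwarz inequality on each gap gives
$$\sum_k\lambda_k\phi_k^2\le C(N/m)^2\|\nabla\phi\|^2\le C\Lambda^9\|\phi\|^2.$$

For the third set, divide the slots into consecutive groups of between $C_1\Lambda$ and $3C_1\Lambda$ slots. Call a group weak if the average of $|\tilde x_t|^2$ over it is below $1/2$. The covariance of $\tilde x$ has diagonal at least $1$ and norm at most $C$. By the Chernoff bound, a group is weak with probability at most $e^{-cC_1\Lambda}$, which is at most $(m/N)^2$ for large $C_1$. With probability at least $0.9$, the weak groups therefore contain at most $m/4$ slots. These form the third set.

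On any other group $\mathcal G$,
$$|\mathcal G|\min_{\mathcal G}\phi_k^2\le2\sum_{\mathcal G}\phi_k^2\|\tilde x_{[k]}\|^2,\qquad\max_{\mathcal G}\phi_k^2\le2\min_{\mathcal G}\phi_k^2+2|\mathcal G|\sum_{\mathcal G}(\nabla\phi)_k^2.$$
Summing gives $\|\phi\|^2\le C\|\phi\cdot\tilde x\|^2+C\Lambda^2\|\nabla\phi\|^2$. Since $m/N$ is small, (3) shows that the last term is at most $\|\phi\|^2/2$.

Hence, with probability at least $0.7$, (4) holds on a subspace of dimension at least $m/4$, with $\Gamma=CL^9m^2/(N\sigma)^2$. Lemma 6.2 gives $D_{\mathcal R}\ge cN\sigma^2/(L^9m)$. Finally, $m\le8(N\sigma+r)$. ∎

## VII. Proof of Theorem 3.2

*Part I.* The kernel of $\mathcal L_x$ has dimension at least $n-2(N-s)=2\delta N$. For large $C_1$, the expected number of slots with $\lambda_k>C_1/\delta$ or $\|\tilde x_{[k]}\|^2<\delta/C_1$ is at most $\delta N/2$. With probability at least $1/2$, there are at most $\delta N$ such slots. Kernel vectors that vanish on them satisfy (4) with $\Gamma=(C_1/\delta)^2$. Now apply Lemma 6.2.

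*Part II.* By Lemma 6.1, it suffices to make $\mathbb E\Phi/N$ arbitrarily small. Fix $0<\epsilon<\beta_0/4$. The constants $c,C$ below do not depend on $\epsilon$.

We first treat a pure tone near the band edge. Let $\nu_0=\lceil\epsilon N\rceil$ and $e_t=\omega^{(s-1-\nu_0)t}$. Since $N-s\ge n/2$, the Fourier coefficients of $\mathcal L_e\phi$ include those of $\phi$ at all frequencies $\nu_0<\nu\le n/2$. Each is multiplied by a factor of modulus
$$\frac{\sin(\pi\nu/n)}{\sqrt Q\,\sin(\pi\nu/N)}\ge\frac2\pi.$$
As $\phi$ is real, these also determine the negative frequencies. So there is a map $Z$ with
$$Z\mathcal L_e=I-Y,\qquad\|Z\|\le C,$$
where $Y$ is an orthogonal projector of rank at most $2\nu_0+1$.

We now find windowed copies of this tone inside $x$. Take a smooth $u:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\epsilon,1-\epsilon]$. Let $M$ be a large integer, let $N\gg M$, and put $\kappa=M^{-1/\epsilon}$. Define
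$$\varphi_j(t)=M^{-1/2}u(t/M-j)\,e_t,\qquad0\le j<\lfloor N/M\rfloor.$$
These vectors are orthogonal and have norm at most $1$. Thus $K_x\succeq\sum_j(P\varphi_j)(P\varphi_j)^\dagger$, and we may write $x=\sum_jg_jP\varphi_j+x'$. Here the $g_j$ are i.i.d. real $\mathcal N(0,1/2)$ variables independent of $x'$.

Put $x''=\sum_jg_jP^\perp\varphi_j$. The tone is at distance at least $\epsilon N$ from every out-of-band frequency. Repeated summation by parts therefore shows that $\|P^\perp\varphi_j\|$ decays faster than any power of $M$, uniformly in $N$. Hence $\mathbb E\|x''\|^2\le\epsilon\kappa^4N$ for large $M$.

Let $\mathcal F$ consist of the slots on which some window $u(t/M-j)$ equals $1$. Then $|\mathcal F|\ge(1-3\epsilon)n$. Let $G$ be the diagonal matrix that assigns to each such slot its coefficient $g_j$. Denoting principal submatrices by a subscript, we have
$$X:=G+\sqrt M\,(Z\mathcal L_{x'})_{\mathcal F}=\sqrt M\,(Z\mathcal L_{x+x''})_{\mathcal F}+Y_{\mathcal F}G.$$

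In the first expression, $\det X$ is a polynomial in $g_0$ whose leading coefficient is the complementary principal minor. Also, $\mathbb E\log|g_0-z|\ge-C$ for every $z\in\mathbb C$. Factoring this polynomial and continuing with $g_1,g_2,\dots$ gives $\mathbb E\log|\det X|\ge-CN$.

Since $\|\mathcal L_v\|_F\le\|v\|$, the second expression gives $\mathbb E\|X\|_F^2\le CMN$. By Jensen's inequality, the singular values of $X$ satisfy $\mathbb E\sum_i\log_+s_i\le CN\log M$. The determinant bound then gives $\mathbb E\sum_i\log_+(1/s_i)\le CN\log M$. So, on average, at most $C\epsilon N$ singular values are below $\kappa$.

After imposing $Y_{\mathcal F}G\phi=0$, we obtain a subspace of $\mathbb R^n$, of expected codimension at most $C\epsilon N$, on which
$$\|\mathcal L_{x+x''}\phi\|\ge c\kappa M^{-1/2}\|\phi\|\ge2\kappa^2\|\phi\|.$$
On average, at most $\epsilon N$ singular values of $\mathcal L_{x''}$ exceed $\kappa^2$. Therefore $\mathbb E\Phi/N\le C\epsilon+\sigma^2/\kappa^4$ for all large $N$. Since $\kappa$ does not depend on $N$ or $\sigma$, the claim follows. ∎

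## VIII. Proof of Theorem 3.3

We may assume that $N$ is large. Put $d=s-1$. For $\deg g\le d$, let $g^*(z)=z^d\,\overline{g(1/\bar z)}$. Then $f^*$ has the same law as $f$, and $g^*=z^d\bar g$ on the unit circle. Almost surely, the zeros of $f$ are simple, avoid any prescribed circle, and are not zeros of $f^*$.

### A. The Zeros of the Signal Polynomial

Define
$$\rho(z)=\max\{1-|z|,1/N\},\qquad\theta(z)=\min\{1,N(1-|z|)\}.$$

**Lemma 8.1.** *Let $0<\epsilon\le1/e$ and $\Lambda=\log(1/\epsilon)$. The zeros of $f$ in the unit disc have intensity at most $C\rho^{-2}$. They can be divided into regular and irregular zeros so that the following hold.*

*(a) The expected number of irregular zeros is at most $C\epsilon N$.*

*(b) For every measurable $F\ge0$,*
$$\mathbb E\sum_{\zeta\text{ regular}}\frac{F(\zeta)}{|f'(\zeta)f^*(\zeta)|^2}\le C\Lambda\int_{|z|<1,\ \rho\le1/(\epsilon N)}F\,\frac{\rho^2}{\theta^2}\,d^2z.$$

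*(c) For every polynomial $u$ of degree at most $N$,*
$$\sum_{\zeta\text{ regular}}\Big(\rho(\zeta)|u(\zeta)|^2+\rho(\zeta)^3|u'(\zeta)|^2\Big)\le C\Lambda^2\|u\|^2.$$
*If the sum is restricted to $|\zeta|\le1-1/N$, the degree may be arbitrary.*

**Proof:** On $|z|\le1+1/N$, the variance $v(z)=\sum_{l<s}|z|^{2l}$ of $f(z)$ is comparable to $1/\rho$, and $\mathbb E|f'(z)|^2\le C\rho^{-3}$. We use the Kac–Rice formula (see [11] for background). For measurable $F\ge0$, it states that
$$\mathbb E\sum_{f(\zeta)=0}F(\zeta,f)=\int\frac{\mathbb E\big[\,|f'(z)|^2F(z,f)\mid f(z)=0\big]}{\pi v(z)}\,d^2z.\tag{5}$$
Here it is just the change of variables $\xi_0=-\sum_{l\ge1}\xi_lz^l$. Conditioning does not increase the variance of $f'(z)$, so the intensity bound follows.

Let $|z|<1$. Given $f(z)=0$, the variable $f^*(z)$ is a centered proper Gaussian with variance $v_*=v-s^2|z|^{2d}/v$. We have
$$\frac{v}{s|z|^d}=\frac1s\sum_{l=0}^d\cosh\big((2l-d)\log|z|\big)\ge1+\frac{s^2-1}6(1-|z|)^2.$$
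Hence $v_*\ge c\theta^2/\rho$.

Since $\rho$ is 1-Lipschitz, the closed unit disc has a Whitney cover by at most $CN$ discs $B_i$. These have centers $z_i$ in the closed unit disc and radii $\rho(z_i)/8$, and their doubles $2B_i$ have bounded overlap.

Let $n_i$ count the zeros in $B_i$. By Jensen's formula, $2^{n_i}$ is at most the mean of $|f|/|f(z_i)|$ over $\partial(2B_i)$. Hölder's inequality with exponents $3$ and $3/2$ gives $\mathbb E2^{n_i}\le C$.

Call a zero $\zeta$ regular if:

1. $\rho(\zeta)\le1/(\epsilon N)$;
2. $|f^*(\zeta)|^2\ge\epsilon^2v_*(\zeta)$;
3. $n_i\le4\Lambda$ whenever $\zeta\in B_i$.

On average, each condition excludes at most $C\epsilon N$ zeros. For the first, integrate the intensity. The second fails with conditional probability at most $\epsilon^2$, so (5) and Cauchy–Schwarz bound the excluded intensity by $C\epsilon\rho^{-2}$. For the third, $\mathbb E[n_i;\,n_i>4\Lambda]\le C2^{-2\Lambda}\le C\epsilon$. This proves (a).

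For (b), the factor $|f'|^2$ cancels in (5). The conditional mean of $|f^*|^{-2}$, restricted to condition 2, is at most $C\Lambda/v_*$.

For (c), Cauchy's estimates bound the term of a zero in $B_i$ by $C\int_{2B_i}|u|^2\rho^{-1}d^2z$. By conditions 1 and 3, the sum is at most
$$C\Lambda\int_{|z|\le1+1/N,\ \rho\le2/(\epsilon N)}|u|^2\rho^{-1}\,d^2z.$$
The circular means of $|u|^2$ in this region are at most $C\|u\|^2$, and the radial integral of $\rho^{-1}$ is at most $C\Lambda$. If $\zeta\in B_i$ and $|\zeta|\le1-1/N$, then $2B_i$ lies inside the unit disc, so no degree bound is needed. ∎

### B. Proof of Part I

Apply Lemma 8.1 with $\epsilon=c_1m/N$, so that $\Lambda$ is comparable to $\log(N/m)$. For small $c_1$, with probability at least $0.98$ there are at most $m$ irregular zeros and at most $m$ epochs with $|x_t|^2>\Lambda$.

*Step 1: Construction.* Let $\varrho=1-1/N$, and let $\mathcal Z$ be the set of zeros of $f$ in $|z|<\varrho$. For a polynomial $b$ of degree less than $6m$, define
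$$\mu_\zeta=\frac{b(\zeta)}{f'(\zeta)f^*(\zeta)},\qquad\psi(z)=\sum_{\zeta\in\mathcal Z}\frac{\mu_\zeta}{z-\zeta}=\sum_{l\ge1}\psi_lz^{-l},\qquad\eta(z)=\sum_{\zeta\in\mathcal Z}\frac{b(\zeta)}{f'(\zeta)(z-\zeta)}.$$
This is a truncated form of the classical partial-fraction solution of the Bézout equation.

The function $\eta_+=b/f-\eta$ is analytic on $|z|\le\varrho$. The functions $g_1=\psi f$ and $g_2=\psi f^*-\eta$ have no poles, so they are polynomials of degree less than $d$. Substitution gives
$$b=g_1f^*+(\eta_+-g_2)f,\tag{6}$$
$$2(\operatorname{Re}\psi)f=g_1+g_2^*+z^d\bar\eta\qquad(|z|=1).\tag{7}$$
By (7), multiplication by the real function $\operatorname{Re}\psi$ causes leakage only through $\eta$.

*Step 2: The remainder is small.* Write $1/f=\sum_{l\in\mathbb Z}\gamma_lz^l$ on $|z|=\varrho$. For $|\vartheta|\le\pi$, the correlation coefficient $\kappa$ of $f(\varrho)$ and $f(\varrho e^{\mathrm i\vartheta})$ satisfies
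$$1-|\kappa|^2=\frac2{v(\varrho)^2}\sum_{l,l'<s}\varrho^{2l+2l'}\sin^2\frac{(l-l')\vartheta}2\ge c\min\{1,N^2\vartheta^2\}.$$
For standard proper Gaussians $X,X'$ with this correlation,
$$\mathbb E\big[|X'|^{-1}\mid X\big]\le C/\max\big\{|\kappa X|,(1-|\kappa|^2)^{1/2}\big\}.$$
Since $\mathbb E|X|^{-3/2}<\infty$, it follows that $\mathbb E|XX'|^{-1}\le C(1-|\kappa|^2)^{-1/4}$. Consequently,
$$\mathbb E\,|f(\varrho)f(\varrho e^{\mathrm i\vartheta})|^{-1}\le CN^{-1}\big(1+(N|\vartheta|)^{-1/2}\big).\tag{8}$$

This bound is integrable. By Fubini's theorem and rotation invariance, the $\gamma_l$ are orthogonal in $L^2$. Moreover, the kernel $\mathbb E\big[1/\big(f(\varrho e^{\mathrm i\vartheta})\overline{f(\varrho)}\big)\big]$ has Fourier coefficients $\varrho^{2l}\mathbb E|\gamma_l|^2$.

Integrate this kernel against the Poisson kernel $\sum_l\varrho^{2|l|}e^{\mathrm il\vartheta}$, which has mean $1$ and is at most $CN$. Using (8), we get
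$$\sum_{l\le N}\mathbb E|\gamma_l|^2\le C\sum_l\varrho^{2|l|+2l}\,\mathbb E|\gamma_l|^2\le C/N.$$
Let $[\,\cdot\,]$ denote truncation of a Taylor series to degrees below $6m$. The functions $\eta$ and $\eta_+$ are the negative and nonnegative parts of the Laurent series of $b/f$. So, for each monomial $b$,
$$\mathbb E|\eta(\omega^t)|^2\le C/N,\qquad\mathbb E\|[\eta_+]\|^2\le C/N.\tag{9}$$

*Step 3: Selection of a subspace.* Suppose that a random linear map has expected squared Frobenius norm at most $Bm$. With probability at least $0.99$, its squared norm is then at most $100B$ on a subspace of codimension at most $m$. We apply this to four complex linear maps, with a deterministic $K\ge1$ chosen below.

| Map | $B$ | Reason |
|---|---|---|
| $b\mapsto(\rho(\zeta)^{-3/2}\mu_\zeta)$, over regular $\zeta\in\mathcal Z$ | $C\Lambda^2$ | Lemma 8.1(b) |
| $b\mapsto\big((\eta(\omega^t))_t,\sqrt N[\eta_+]\big)$ | $C$ | (9) |
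| $(u_1,u_2)\mapsto[u_1f^*+u_2f]$, for $\deg u_i<6m$ | $Cm$ | entries have variance at most $1$ |
| $((1+l/K)\psi_l)_{l\le d}\mapsto([g_1],[g_2])$ | $CK$ | $\sum_{l\ge1}(1+l/K)^{-2}\le K$ |

In the last row, the $j$th coefficient of $g_1$ is $\sum_l\xi_{j+l}\psi_l$. The coefficients of $g_2$ are given by the same formula with $f^*$ in place of $f$.

Pull the four subspaces back to the space of polynomials $b$, taking $(u_1,u_2)=([g_1],[\eta_+-g_2])$. Also require $b$ to vanish at the irregular zeros. These are at most $5m$ complex conditions, so a space of real dimension at least $2m$ remains. All the required events hold together with probability at least $0.94$.

For every polynomial $u=\sum_lu_lz^l$, we have $\sum_ll\psi_lu_l=\sum_\zeta\mu_\zeta u'(\zeta)$. Cauchy–Schwarz, Lemma 8.1(c) and the first row give
$$\|\psi'\|^2\le C\Lambda^4\|b\|^2.\tag{10}$$
Equation (6) and the other three rows give
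$$\|b\|^2\le Cm\big(K\|\psi\|^2+\|\psi'\|^2/K+\|b\|^2/N\big),$$
with $C$ independent of $K$. Choose $K=C_1m\Lambda^4$ with $C_1$ large, and take $c_0$ small. By (10), the last two terms can be absorbed on the left. Thus
$$\|b\|^2\le Cm^2\Lambda^4\|\psi\|^2.\tag{11}$$

*Step 4: Passage to slots.* Let $\varphi(t)=\operatorname{Re}\psi(e^{-2\pi\mathrm it/N})$ for real $t$. Put $\phi_k=\varphi(kQ)$ and $\Delta(t)=\varphi(t)-\phi_{\lceil t/Q\rceil}$. Since $\psi$ contains only negative powers,
$$\int_0^N\varphi^2=\frac N2\|\psi\|^2,\qquad\int_0^N\varphi'^2=\frac{2\pi^2}N\|\psi'\|^2\le\frac{C\Lambda^4}N\|b\|^2.$$
Each of $\|\nabla\phi\|^2$, $\sum_t\Delta(t)^2$ and $\int_0^N\Delta^2$ is at most $Q^2\int_0^N\varphi'^2$. By (11), for small $c_0$,
$$\|\phi\|^2\ge cN\|b\|^2/(m^2\Lambda^4).\tag{12}$$
In particular, the map $b\mapsto\phi$ is injective.

Finally, require $\Delta(t)=0$ whenever $|x_t|^2>\Lambda$. This costs at most $m$ real dimensions. By (7) and the second row of the table,
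$$\|\mathcal L_x\phi\|^2\le\frac1{2s}\sum_t|\eta(\omega^t)|^2+2\Lambda\sum_t\Delta(t)^2\le\frac{C\Lambda^5}N\|b\|^2.$$
Together with (12) and the bound on $\|\nabla\phi\|^2$, this proves (3). ∎

### C. Proof of Part II

Suppose that $I=Z\mathcal L_x+Y$ for linear maps $Z$ and $Y$. If $b$ is orthogonal to the range of $Y$, then $b^T\phi=(Z^Tb)^T\mathcal L_x\phi$. Hence
$$b^T(I+\sigma^{-2}\mathcal L_x^T\mathcal L_x)^{-1}b=\sup_\phi\frac{(b^T\phi)^2}{\|\phi\|^2+\sigma^{-2}\|\mathcal L_x\phi\|^2}\le\sigma^2\|Z^Tb\|^2.$$
It follows that
$$\Phi\le\operatorname{rank}Y+\sigma^2\|Z\|_F^2.\tag{13}$$
We construct $Z$ and $Y$ by making the uniqueness argument of [9] quantitative.

*Step 1: An inversion formula.* For $u\in\mathbb C^N$, let $e_u$ be the polynomial of degree less than $N$ with
$$e_u(\omega^t)=-2\mathrm is\,\omega^{td}\operatorname{Im}(u_t\bar x_t).$$
Take $u=\mathcal L_x\phi$, and write $(\phi\cdot x)_t=s^{-1/2}g(\omega^t)+u_t$ with $\deg g\le d$. Since $\phi$ is real, $gf^*-g^*f$ agrees with $e_u$ at every $\omega^t$. Since $2d<N$, the two polynomials are equal.

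The rational function $g/f+g^*/f^*$ equals $2\operatorname{Re}(g/f)$ on the unit circle. Its negative Fourier part is the sum of its principal parts inside the disc. Therefore, with $t=kQ$,
$$\phi_k=\phi_\circ+\operatorname{Re}\frac{u_t}{x_t}+\operatorname{Re}\!\!\sum_{\substack{f(\zeta)=0\\|\zeta|<1}}\!\frac{e_u(\zeta)}{f'(\zeta)f^*(\zeta)(\omega^t-\zeta)}-\operatorname{Re}\!\!\sum_{\substack{f^*(\zeta)=0\\|\zeta|<1}}\!\frac{e_u(\zeta)}{(f^*)'(\zeta)f(\zeta)(\omega^t-\zeta)}.\tag{14}$$
Here $\phi_\circ$ is a linear functional of $\phi$ that does not depend on $k$. The two sums are treated in the same way, so we discuss the first.

*Step 2: The low-rank part.* Use Lemma 8.1 with $\epsilon=\sigma$. Let $\vartheta(z)$ be the distance from $N\arg z/(2\pi)$ to the nearest integer. We assign the following parts of (14) to $Y$:

- the term $\phi_\circ$;
- the terms $\operatorname{Re}(u_t/x_t)$ with $|x_t|^2<\sigma$;
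- the contributions to $e_u$ of epochs with $|x_t|^2>L$;
- the irregular zeros;
- the zeros with $|\zeta|>1-1/N$ and $\theta(\zeta)\vartheta(\zeta)<\sigma$.

Each epoch or zero adds at most two to the rank. By the intensity bound, the last class contains at most $CN\sigma L$ zeros on average. Thus $\mathbb E\operatorname{rank}Y\le1+CN\sigma L$.

*Step 3: The remaining part.* The rest of (14) defines $Zu$. The terms $\operatorname{Re}(u_t/x_t)$ form a map of squared Frobenius norm at most $N/\sigma$.

Let $u^\circ$ be the restriction of $u$ to the epochs with $|x_t|^2\le L$. Then $\|e_{u^\circ}\|^2\le4NL\|u\|^2$. By Lemma 8.1(c), the map $u\mapsto(\rho(\zeta)^{1/2}e_{u^\circ}(\zeta))_\zeta$, over the retained zeros, has squared norm at most $CNL^3$.

In (14), this map is followed by one whose squared Frobenius norm is at most
$$\Sigma=\sum_{\zeta\text{ retained}}\frac{W(\zeta)}{\rho(\zeta)|f'(\zeta)f^*(\zeta)|^2},\qquad W(z)=\sum_t|\omega^t-z|^{-2}.$$
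Lemma 8.1(b) gives $\mathbb E\Sigma\le CL\int\rho\,\theta^{-2}W\,d^2z$, with the integral taken over the retained region.

The circular mean of $W$ is $N/(1-|z|^2)$. So the region $1/N\le1-|z|\le1/(\sigma N)$ contributes at most $C/\sigma$ to the integral. In the strip $1-|z|<1/N$ we have $W\le CN^2/\vartheta^2$, and the contribution is at most
$$C\iint_{\theta,\vartheta\in(0,1],\ \theta\vartheta\ge\sigma}(\theta\vartheta)^{-2}\,d\theta\,d\vartheta\le CL/\sigma.$$
Hence $\mathbb E\|Z\|_F^2\le CNL^5/\sigma$. The result follows from (13) and $N\sigma\ge1$. ∎

## IX. Proof of Theorem 4.1

The $s$ transmitted samples are a unitary image of $(\xi_l)$, and $\|x\|^2/N=\|\xi\|^2/s$. The problem therefore splits into independent scalar problems. With $X\sim\mathcal{CN}(0,1)$,
$$D^u=\operatorname{mmse}\big(X\mid\bar E_1^{1/2}X+\sigma w_1\big)\ge\operatorname{mmse}\big(X\mid\bar E_1^{1/2}X\big).$$
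The density of $\bar E_1^{1/2}X$ given $\bar E_1$ is everywhere positive. So the posterior law of $\bar E_1$ is equivalent to its prior and is not a point mass. The posterior law of $X$ is then not a point mass either. The right-hand side is thus a positive constant. ∎

## X. Proof of Lemma 6.1

We condition on $x$ and first show that $\mathbb E\|\hat h-h\|^2\le C\Phi$.

*Step 1: An error identity.* Put $H=\operatorname{diag}(h)$, $A=H^{-1}$ and $v=h\cdot w$. Define
$$T_0=\sigma^{-1}\mathcal L_x,\qquad V=\mathcal L_v,\qquad T=T_0+V,\qquad J=T^TT+H^2,$$
$$R=(I+T_0^TT_0)^{-1},\qquad\Pi=(I+T_0T_0^T)^{-1}P^\perp.$$
Then $\hat T=TA$, $I+\hat T^T\hat T=AJA$ and $T\mathbf 1=P^\perp v$. We also have
$$\|J^{-1}\|\le C,\qquad\|TJ^{-1/2}\|\le1,\qquad\|R\|_F^2+\|T_0R\|_F^2=\Phi.$$

Define $\ell\in[0,Q]^n$ from $\Pi$ as $\hat\ell$ was defined from $\hat\Pi$. Let $\chi=T_0^T\Pi v=RT_0^Tv$, so that $P^\perp v=\Pi v+T\chi-V\chi$. By (2),
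$$A(h-\hat h)=J^{-1}\big[T^TP^\perp v+H^2\mathbf 1-\alpha H(\mathbf 1+\hat\ell)\big].$$
Substituting for $P^\perp v$ gives
$$A(h-\hat h)=\chi+J^{-1}\big[(I-H^2)\chi-T^TV\chi+g+\alpha H(\ell-\hat\ell)\big],\tag{15}$$
where
$$g_k=\operatorname{Re}v_{[k]}^\dagger(\Pi v)_{[k]}+h_k^2-\alpha h_k(1+\ell_k).$$

*Step 2: The terms containing $\chi$.* Given $h$, the vector $v$ is centered Gaussian with bounded covariance. Hence $\mathbb E\|\chi\|^2\le C\Phi$. By Cauchy–Schwarz, we also have $\mathbb E\|V\chi\|^2\le\sum_k\mathbb E\big[\|v_{[k]}\|^2\chi_k^2\big]\le C\Phi$.

*Step 3: The term containing $g$.* Every $b\in\mathbb R^n$ can be written as $b=Rb+T^TT_0Rb-V^TT_0Rb$. Therefore
$$\|J^{-1/2}b\|^2\le C\|Rb\|^2+C\sum_k\big(1+\|v_{[k]}\|^2\big)\|(T_0Rb)_{[k]}\|^2.\tag{16}$$

We have $\mathbb E[g_k\mid h]=(1+\ell_k)(h_k^2-\alpha h_k)$. These variables are independent and bounded, and the choice of $\alpha$ makes them centered. For deterministic $b$ and given $h$, the variable $b^T(g-\mathbb E[g\mid h])$ is a centered Gaussian quadratic form whose matrix has Frobenius norm at most $C\|b\|$.

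These two facts give $\mathbb E(b^Tg)^4\le C\|b\|^4$. Apply this to the rows of $R$ and $T_0R$, and use Cauchy–Schwarz in (16). We obtain $\mathbb E\|J^{-1/2}g\|^2\le C\Phi$.

*Step 4: The term containing $\ell-\hat\ell$.* We have $\|\ell-\hat\ell\|\le C\|\hat\Pi-\Pi\|_F$. The resolvent identity and the relation $\hat\Pi TA^2=TJ^{-1}$ give
$$\hat\Pi-\Pi=\hat\Pi T(I-A^2)T_0^T\Pi-\hat\Pi VT_0^T\Pi-TJ^{-1}V^T\Pi.$$
Here $\|\hat\Pi\|\le1$, $\|\hat\Pi T\|\le C$, $\|T_0^T\Pi\|_F^2\le\Phi$ and $V^TV\preceq\operatorname{diag}(\|v_{[k]}\|^2)$. So the first two terms have expected squared Frobenius norm at most $C\Phi$.

The squared Frobenius norm of the third term is at most $\sum_k\|v_{[k]}\|^2(J^{-1})_{kk}$. Applying (16) to the coordinate vectors bounds its mean by $C\Phi$. Thus (15) yields $\mathbb E\|\hat h-h\|^2\le C\Phi$.

*Step 5: The signal error.* Let $h'=\operatorname{clip}(\hat h)$. Then $\hat x-x=(A(h'-h))\cdot x+\sigma h'\cdot w$, and $|h_k'-h_k|\le\min\{C,|\hat h_k-h_k|\}$. Hence
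$$\|\hat x-x\|^2\le CK\|\hat h-h\|^2+C\sum_t(|x_t|^2-K)_++C\sigma^2\|w\|^2.$$
Take expectations, now also over $x$, and use $\mathbb E(|x_t|^2-K)_+=e^{-K}$. ∎

## XI. Proof of Lemma 6.2

We give the fusion center a richer observation. We then apply the Cramér–Rao inequality to the posterior, before averaging over observations, as in [12].

Let $\tau=\sigma h_-/\sqrt2$ and $\vartheta(u)=1-h_-^2/(2u^2)$. With independent standard noises $w'$ and $w''$, put
$$\tilde x=x+\tau w',\qquad\tilde y=a\cdot\tilde x,\qquad\nu_{[k]}=\vartheta(h_k)^{1/2}w''_{[k]}.$$
Since $a_k^2\tau^2+\sigma^2\vartheta(h_k)=\sigma^2$, we may realize $y$ as $\tilde y+\sigma\nu$. Revealing $\mathcal O=(\tilde y,\nu,(h_k)_{k\in\mathcal R})$ can only reduce the MMSE.

The posterior density $q_*$ of the unreported entries of $h$ is proportional to $e^{-h^TSh}\prod_{k\notin\mathcal R}q_k(h_k)$, where
$$b^TSb=(b\cdot\tilde y)^\dagger(K_x+\tau^2I)^{-1}(b\cdot\tilde y),\qquad q_k(u)=q(u)\,u^{2Q}\,\vartheta(u)^{-Q}e^{-\|\nu_{[k]}\|^2/\vartheta(u)}.$$
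Since $q\ge0$ and $q'$ is Lipschitz, we have $q'^2\le2\|q''\|_\infty q$. It follows that $\mathbb E|(\log q_k)''(h_k)|\le C$.

The density $q_*$ is compactly supported and has a Lipschitz gradient. Its first and second derivatives vanish almost everywhere on its zero set. Integration by parts shows that its Fisher matrix is
$$\mathcal I=\mathbb E[-\operatorname{Hess}\log q_*\mid\mathcal O],$$
and that the conditional cross-covariance of $h$ with the score is $-I$. Cauchy–Schwarz then gives $\operatorname{Cov}(h\mid\mathcal O)\succeq\mathcal I^{-1}$ on the unreported coordinates.

Set
$$\lambda_k=\mathbb E\big[|(\log q_k)''(h_k)|\mid\mathcal O\big]+\|w'_{[k]}\|^2+\|\tilde x_{[k]}\|^2,\qquad W=\operatorname{diag}(\|\tilde y_{[k]}\|^2)_{k\notin\mathcal R}.$$
Take $\phi$ in the subspace of the lemma, and put $b_k=h_k\phi_k$ with the realized values $h_k$. Then $b\cdot\tilde y=\phi\cdot\tilde x$. Using $(K_x+\tau^2I)^{-1}\preceq\tau^{-2}P^\perp+I$ and (4), we obtain
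$$b^T\mathcal Ib\le C\Big(\sigma^{-2}\|\mathcal L_x\phi\|^2+\sum_k\lambda_k\phi_k^2\Big)\le C\Gamma\,b^TWb.$$

By the min–max principle, $\operatorname{tr}(W\mathcal I^{-1})\ge cm/\Gamma$ with probability at least $1/2$. Since $\tilde x=h\cdot\tilde y$,
$$\frac{cm}\Gamma\le\mathbb E\operatorname{tr}\big(W\operatorname{Cov}(h\mid\mathcal O)\big)=\mathbb E\big\|\tilde x-\mathbb E[\tilde x\mid\mathcal O]\big\|^2\le2ND_{\mathcal R}+2N\tau^2.$$
By (1), $\tau^2\le CD_{\mathcal R}$, and the lemma follows. ∎
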